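\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\HF}{\mathrm{HF}}
\newcommand{\LF}{\mathrm{LF}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The cost of stratified sampling without nonlinear dimensionality reduction: convex strata for Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

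\begin{document}
\maketitle

\begin{abstract}
\noindent Geraci, Schiavazzi and Zanoni stratify along the level sets of a nonlinear encoder and report gains over Cartesian grids and active subspaces. For standard Gaussian inputs, we measure this gain against the best stratification into arbitrary convex sets. For every quadratic model, in finite or infinite dimension, the number of convex strata needed to reach variance $\sigma^2/N$ with $N$ samples is governed by a truncated determinant $\prod_i(1+|\lambda_i|/\sigma)^{1/2}$, where the $\lambda_i$ are the eigenvalues of the model. This determines the logarithm of that number up to a factor $4$, a constant rescaling of $\sigma$, and an additive term logarithmic in the variance reduction. In particular, the least variance with $S$ convex strata has exact order $(\log S)^{-4}/N$ for the squared $L^2$ norm of Brownian motion, and $(\log\log S/\log S)^2/N$ for L\'evy's area. An exact encoder gives $\mathcal O(S^{-2}/N)$ in both cases. We also obtain the exact order $(\log S)^{-4}/N$ for one-dimensional Darcy flow with Brownian or Ornstein--Uhlenbeck log-permeability, and a dimension-free lower bound for every model with Lipschitz gradient.
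\end{abstract}

\section{Introduction}

A basic task in uncertainty quantification is to compute
\begin{equation}
q=\Ex[\Q(X)],\qquad X\sim\mu,
\end{equation}
for a model $\Q$ that is expensive to evaluate and has many random inputs. With $N$ evaluations, the Monte Carlo estimator has variance $\Var[\Q(X)]/N$. Stratified sampling lowers this variance by dividing the input space into $S$ strata and sampling each of them separately. Its success depends on finding strata on which the model is nearly constant.

Geraci, Schiavazzi and Zanoni \cite{GSZ25} build the strata from neural active manifolds (NeurAM). A nonlinear encoder maps the inputs to one latent variable, and the strata are preimages of intervals. For an exact encoder and a Lipschitz quantile function, they prove a variance bound of order $S^{-2}/N$ in any dimension. Their evidence that nonlinearity is needed consists of numerical comparisons with grids and active subspaces. Their only analytical comparison is a linear model in two variables, where the gain over a grid is a factor between $2$ and $3$.

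This leaves open how large the advantage is, and whether a better conventional design would remove it. Boxes, simplices, slabs, Voronoi cells and the leaves of oblique decision trees are all convex. So are the strata given by a linear encoder of any rank followed by a convex partition of its latent space. We therefore study the best stratification into \emph{arbitrary convex sets}, chosen with full knowledge of the model.

Our results, all for standard Gaussian inputs, are the following.
\begin{itemize}[leftmargin=*]
\item For every quadratic model, with any spectrum and any signs, we bound the required number of convex strata from above and below by a truncated determinant (Theorem~\ref{thm:quadratic}). The precision of the match is stated in \eqref{eq:summary}.
\item For eigenvalues of size $i^{-\alpha}$ with $\alpha>1/2$, we find the optimal variance up to constant factors (Corollary~\ref{cor:power}). It decays only polylogarithmically in $S$, with a change of regime at $\alpha=1$.
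\item For one-dimensional Darcy flow with Brownian or Ornstein--Uhlenbeck log-permeability, which is not a quadratic model, the optimal variance has order $(\log S)^{-4}/N$ (Theorem~\ref{thm:darcy}).
\item For every model with $L$-Lipschitz gradient, the standard deviation per sample is at least half the $L^1$ norm of the nonlinear part of the model, minus $L\log(2S)$ (Theorem~\ref{thm:smooth}).
\item The lower bounds for quadratic and smooth models also hold for multifidelity estimators whose low-fidelity model is affine on each stratum (Proposition~\ref{pro:MF}).
\end{itemize}

\paragraph{Outline} Section~\ref{sec:method} proves the lower bounds, gives the construction, and combines them for quadratic models. Section~\ref{sec:MF} treats multifidelity estimators. Section~\ref{sec:cases} works out high-dimensional examples and Darcy flow, and Section~\ref{sec:conclusion} lists what remains open.

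\section{Stratified sampling}\label{sec:method}

Throughout, $X=(X_i)$ consists of $d$ independent standard Gaussian variables, with $1\le d\le\infty$, and $\mu$ is its law. We write $\gamma_n$ for the standard Gaussian measure on $\R^n$. When $d=\infty$, an affine function is a series $c+\sum_i a_ix_i$ with $a\in\ell^2$, defined on the linear subspace of full measure where it converges. Models are square integrable, and logarithms are natural.

A \emph{stratification} is a family of Borel sets $D_1,\dots,D_S$ with probabilities $p_s=\mu(D_s)>0$ that partition the input space up to null sets. It is \emph{convex} if every $D_s$ is convex. Let $Z$ be the index of the stratum containing $X$, and let $\sigma_s^2=\Var[\Q(X)\mid Z=s]$. With $N_s$ independent samples in stratum $s$ and $\sum_sN_s=N$, the stratified estimator has variance $\sum_sp_s^2\sigma_s^2/N_s$. Optimal and proportional allocation give the variances $V^{(1)}/N$ and $V^{(2)}/N$, where
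\begin{equation}
V^{(1)}=\Big(\sum_{s=1}^Sp_s\sigma_s\Big)^2\le V^{(2)}=\sum_{s=1}^Sp_s\sigma_s^2 .
\end{equation}
No allocation gives less than $V^{(1)}/N$, and rounding the proportional allocation upwards costs at most $S$ further evaluations. Our lower bounds concern $V^{(1)}$ and our upper bounds concern $V^{(2)}$, so each covers both allocations. Note that $V^{(2)}$ is the least mean squared error in approximating $\Q$ by a function that is constant on each stratum.

Many designs in the literature are convex. They include slabs and their intersections \cite{GHS99,EFJM11,JLS10}, adaptive boxes and simplices \cite{PK22}, and regression trees \cite{CWG25}. The active subspace strata of \cite[Section~4.3]{GSZ25} are slabs in Gaussian coordinates. Corlay and Pag\`es \cite{CP15} use Voronoi cells and bound the variance of Lipschitz functionals by the squared quantization error, which has order $1/\log S$ for Brownian motion. Nonconvex strata bounded by level sets of a quadratic form were used by Glasserman, Heidelberger and Shahabuddin \cite{GHS00}.

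The results closest to ours come from approximation theory and convex geometry. In fixed dimension, Davydov, Kozynenko and Skorokhodov \cite{DKS19} obtain the order $S^{-2/(d+1)}$ for piecewise constant approximation of smooth functions on convex partitions, with constants that depend on $d$. Rademacher and Vempala \cite{RV08} bound the variance of the squared norm from below for the uniform distribution on a polytope with few facets. De, Nadimpalli and Servedio \cite{DNS23}, building on Nazarov \cite{Naz03}, show that $\exp(\Theta(\sqrt d))$ facets are necessary and sufficient to approximate a ball of Gaussian measure $1/2$ to small constant accuracy. The same scale appears in Example~\ref{ex:flat}. These last two results concern one polytope and the Euclidean norm. Here we need bounds for whole partitions, at every accuracy and for every spectrum, with no dependence on the dimension.

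\subsection{NeurAM-based stratification}

The NeurAM loss vanishes when the encoder is $\Q$ itself \cite[Section~2.1]{GSZ25}. The strata are then preimages of intervals under $\Q$, which we call \emph{level-set strata}. The bound in \cite[Corollary~2.6]{GSZ25} does not apply to unbounded models, so we record a version of Pierce's quantization bound \cite{Pie70} as our benchmark.

\begin{proposition}\label{pro:level}
Let $m=\|\Q-q\|_{L^4(\mu)}\in(0,\infty)$. For every $S\ge1$ there are at most $S$ level-set strata with $V^{(2)}\le64m^2/S^2$.
\end{proposition}
\begin{proof}
Put $Y=(\Q(X)-q)/m$, $J=\lceil S/2\rceil$, $z=1/(1+|Y|)$ and $j=\lceil Jz\rceil$. Then $\widehat Y=\operatorname{sign}(Y)(J/j-1)$ is a nondecreasing function of $Y$ with at most $2J-1\le S$ values. Moreover,
\[
|Y-\widehat Y|=\frac{j-Jz}{jz}\le\frac{(1+|Y|)^2}{J}.
\]
Since $\Ex(1+|Y|)^4\le16$, stratifying by $\widehat Y$ gives $V^{(2)}\le16m^2/J^2$.
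\end{proof}

If the same construction is applied to a surrogate with mean squared error $\varepsilon$, the triangle inequality adds $\sqrt\varepsilon$ to the resulting bound on $\sqrt{V^{(2)}}$.

\subsection{Analysis of the variance for convex strata}

We say that a stratification \emph{resolves $\Q$ at level $\sigma$} if there are affine functions $\ell_1,\dots,\ell_S$ with
\begin{equation}\label{eq:resolve}
\Ex|\Q(X)-\ell_Z(X)|\le\sigma .
\end{equation}
This holds whenever $V^{(1)}\le\sigma^2$, as one sees by taking $\ell_s$ to be the mean of $\Q$ on $D_s$. It is thus enough to prove lower bounds under the weaker condition \eqref{eq:resolve}.

We use two known facts. Let $K\subseteq\R^n$ be convex with $\gamma_n(K)>0$. Write $\Ex_K$ for the expectation when $X$ has law $\gamma_n$ conditioned on $K$, and let $b$ and $\Sigma$ be the mean and covariance of this law. First, Harg\'e's inequality \cite[Theorem~1.1]{Har04} states that
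\begin{equation}\label{eq:harge}
\Ex_K[g(X-b)]\le\int g\,\mathrm d\gamma_n\qquad\text{for every convex }g\colon\R^n\to\R .
\end{equation}
In particular, $\tr\Sigma\le n$. Second, the differential entropy of the conditioned law equals $\log\gamma_n(K)+\frac n2\log(2\pi)+\frac12\Ex_K|X|^2$, and it is at most $\frac12\sum_i\log(2\pi e\Sigma_{ii})$. Together with $\log t\le t-1$, this gives
\begin{equation}\label{eq:entropy}
2\log\frac1{\gamma_n(K)}\ \ge\ \Ex_K|X|^2-n-\sum_{i=1}^n\log\Sigma_{ii}\ \ge\ |b|^2 .
\end{equation}

The next lemma is the main geometric step. A convex function with a large Jensen gap on $K$ must fluctuate on $K$, unless the conditioning has removed much of the variance of $X$. The proof contracts $K$ towards its mean and compares the two measures by the argument of Bretagnolle and Huber \cite{BH79}.

\begin{lemma}\label{lem:dispersion}
For $K$, $b$, $\Sigma$ as above and every convex $F\colon\R^n\to\R$ with $\Ex_K|F|<\infty$,
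\[
\Ex_KF-F(b)\le28\,\big(\sqrt n+n-\tr\Sigma\big)\,\Ex_K|F| .
\]
\end{lemma}
\begin{proof}
Let $w=n-\tr\Sigma\ge0$ and $\delta=1/(2\sqrt n+2w)\le1/2$. With $\varphi$ the density of $\gamma_n$, define
\[
Tx=(1-\delta)x+\delta b,\qquad r(x)=(1-\delta)^n\,\frac{\varphi(Tx)}{\varphi(x)} .
\]
Since $b\in K$, we have $TK\subseteq K$. A change of variables therefore gives
\begin{equation}\label{eq:change}
\Ex_K[r(X)\,h(TX)]\le\Ex_K[h(X)]\qquad\text{for all }h\ge0,
\end{equation}
and in particular $\Ex_Kr\le1$. Next, $\Ex_K|TX|^2=|b|^2+(1-\delta)^2\tr\Sigma$ and $-\log(1-\delta)\le\delta+\delta^2$. Hence
\[
\Ex_K[-\log r]=-n\log(1-\delta)-\Big(\delta-\frac{\delta^2}2\Big)(n-w)\le\frac32n\delta^2+\delta w\le\delta(\sqrt n+w)=\frac12,
\]
where the last inequality uses $\delta\sqrt n\le1/2$. By the inequalities of Jensen and Cauchy--Schwarz,
\begin{equation}\label{eq:overlap}
e^{-1/2}\le(\Ex_K\sqrt r)^2\le\Ex_K[\min(1,r)]\,\Ex_K[\max(1,r)]\le2\,\Ex_K[\min(1,r)] .
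\end{equation}

Now let $R=F-\Ex_KF$. Convexity gives $R(Tx)\le(1-\delta)R(x)+\delta R(b)$, so for every $x$
\[
\delta\,\big(\Ex_KF-F(b)\big)\le|R(x)|+|R(Tx)| .
\]
Multiply by $\min(1,r(x))$ and take expectations. By \eqref{eq:change} and \eqref{eq:overlap},
\[
\frac{\delta}{2\sqrt e}\big(\Ex_KF-F(b)\big)\le2\,\Ex_K|R|\le4\,\Ex_K|F| .
\]
The claim follows because $16\sqrt e<28$.
\end{proof}

We apply this lemma to sections of the strata. Fix a convex stratification and a finite set $I$ of $n\ge1$ coordinates. By Fubini's theorem, for almost every value of the coordinates outside $I$, the sections of positive measure form a convex stratification of $\R^n$ with at most $S$ strata. Let $\Ex_*$ and $\Var_*$ denote conditioning on $Z$ and on the coordinates outside $I$. The conditional law of $X_I$ is $\gamma_n$ conditioned on a random convex set $K$, whose mean and covariance we again call $b$ and $\Sigma$.

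\begin{lemma}\label{lem:count}
Let $\lambda_i>0$ for $i\in I$. Let $\zeta$ be a random variable such that, almost surely,
\begin{equation}\label{eq:zeta}
\sum_{i\in I}\lambda_i\Sigma_{ii}\le\zeta\,\big(\sqrt n+n-\tr\Sigma\big).
\end{equation}
Then $\zeta>0$ almost surely, and $2\log S\ge\Ex\sum_{i\in I}\log(1+\lambda_i/\zeta)-\sqrt n$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:zeta} is positive, so $\zeta>0$. Summing $\log t\le t-1$ over the values $t=(1+\lambda_i/\zeta)\Sigma_{ii}$ gives
\[
\sum_{i\in I}\log\Big(1+\frac{\lambda_i}\zeta\Big)+\sum_{i\in I}\log\Sigma_{ii}\le\tr\Sigma-n+\frac1\zeta\sum_{i\in I}\lambda_i\Sigma_{ii}\le\sqrt n .
\]
By \eqref{eq:entropy}, it follows that
\[
2\log\frac1{\gamma_n(K)}\ge\Ex_*|X_I|^2-n+\sum_{i\in I}\log\Big(1+\frac{\lambda_i}\zeta\Big)-\sqrt n .
\]
Take expectations. The left side becomes twice the conditional entropy of $Z$ given the coordinates outside $I$, which is at most $2\log S$. On the right side, $\Ex|X_I|^2=n$.
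\end{proof}

\begin{proposition}\label{pro:convex}
Let $\lambda_i>0$ for $i\in I$, and suppose that $\Q(x)-\sum_{i\in I}\lambda_ix_i^2$ is convex in $x_I$ for almost every value of the other coordinates. If $S$ convex strata resolve $\Q$ at level $\sigma>0$, then
\[
2\log S\ge\sum_{i\in I}\log\Big(1+\frac{\lambda_i}{28\sigma}\Big)-\sqrt{|I|} .
\]
\end{proposition}
\begin{proof}
As a function of $x_I$, the residual $F=\Q-\ell_Z$ is the sum of $\sum_i\lambda_ix_i^2$ and a convex function. Hence $\Ex_*F-F(b)\ge\sum_i\lambda_i\Sigma_{ii}$. By Lemma~\ref{lem:dispersion}, condition \eqref{eq:zeta} holds with $\zeta=28\,\Ex_*|F|$, and $\Ex\zeta\le28\sigma$. Since $t\mapsto\log(1+\lambda_i/t)$ is convex and decreasing, Lemma~\ref{lem:count} and Jensen's inequality conclude the proof.
\end{proof}

The loss $\sqrt{|I|}$ matters when the variance is spread over many weak directions. The following bound handles that situation, and it requires no convexity of the model.

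\begin{theorem}\label{thm:smooth}
Let $d<\infty$, let $\nabla\Q$ be $L$-Lipschitz, and let $\Pi\Q$ be the orthogonal projection of $\Q$ onto the affine functions in $L^2(\mu)$. If $S$ convex strata resolve $\Q$ at level $\sigma$, then
\[
\sigma\ge\frac12\|\Q-\Pi\Q\|_{L^1(\mu)}-L\log(2S).
\]
\end{theorem}
\begin{proof}
Let $f=\Q-\Pi\Q$. Then $\Ex f=0$ and $\Ex\nabla f=\Ex[Xf]=0$, so $|\Ex f(b+X)|\le L|b|^2/2$ for every $b\in\R^d$. The functions $L|x|^2/2\pm f(x)$ are convex. For a convex set $K$ with conditional mean $b$, applying \eqref{eq:harge} to their translates by $b$ gives
\[
\frac L2\Ex_K|X|^2\pm\Ex_Kf\le\frac L2(d+|b|^2)+\frac L2|b|^2 .
\]
With \eqref{eq:entropy}, this yields
\begin{equation}\label{eq:cellmean}
|\Ex_Kf|\le\frac L2\big(d-\Ex_K|X|^2\big)+2L\log\frac1{\mu(K)} .
\end{equation}

Put $h_s=\ell_s-\Pi\Q$, and split each $D_s$ into the parts where $h_s\ge0$ and $h_s<0$. This gives a convex stratification with at most $2S$ strata. Average \eqref{eq:cellmean} over these strata. The first term on the right averages to zero, so
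\[
\sum_K\mu(K)\,|\Ex_Kf|\le2L\log(2S).
\]
Let $\chi=1$ where $h_Z\ge0$, and $\chi=-1$ elsewhere. Then $\chi$ is constant on each new stratum, and $|f|\le\chi f+2|f-h_Z|$ pointwise. Hence $\Ex|f|\le2L\log(2S)+2\sigma$.
\end{proof}

\subsection{A randomized construction of convex strata}

A maximum of affine functions is affine on convex pieces, and cutting each piece along level sets keeps the pieces convex. We therefore approximate models by such maxima. The next lemma uses the Poisson form of the Gumbel-max identity \cite{MTM14}, known in information theory as the Poisson functional representation \cite{LE18}. The useful feature here is that, for an exponential family, the competing scores are affine in the parameter.

Suppose that, on a linear subspace of full measure,
\begin{equation}\label{eq:laplace}
F(x)=\log\int e^{\ell_y(x)}\,\nu(\mathrm dy)<\infty,
\end{equation}
where $\nu$ is a probability measure on a Euclidean space and $\ell_y(x)$ is jointly measurable and affine in $x$. Then $\pi_x(y)=e^{\ell_y(x)-F(x)}$ is a probability density with respect to $\nu$, and so is $\bar\pi(y)=\Ex[\pi_X(y)]$. Given $X$, draw $Y$ from $\pi_X$, and set
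\[
\Lambda=\pi_X(Y)/\bar\pi(Y).
\]

\begin{lemma}\label{lem:poisson}
For every integer $m\ge1$ there is a random function $g$, independent of $X$, which is a maximum of $m$ affine functions and has the following property. For some standard exponential variable $\xi$ independent of $X$,
\[
\Pr\big(g(X)\ne F(X)-\log\xi\big)\le\frac4m+\Ex\big[e^{-m/(2\Lambda)}\big].
\]
\end{lemma}
\begin{proof}
Let $T_1<T_2<\cdots$ be a Poisson process of unit rate, with independent marks $Y_j$ of density $\bar\pi$, all independent of $X$. Put $T_j^x=T_j\bar\pi(Y_j)/\pi_x(Y_j)$ and
\[
g(x)=\max_{j\le m}\big\{\ell_{Y_j}(x)-\log(T_j\bar\pi(Y_j))\big\}=F(x)-\log\min_{j\le m}T_j^x .
\]
Condition on $X=x$. By the mapping theorem, the points $(T_j^x,Y_j)$ form a Poisson process with intensity $\mathrm dt\,\pi_x(y)\nu(\mathrm dy)$. Thus $\xi=\min_{j\ge1}T_j^x$ is standard exponential, whatever the value of $x$. It is attained at a unique index $j^*$, and $Y_{j^*}$ has density $\pi_x$ and is independent of $\xi$. Consequently $T_{j^*}$ is distributed as $\Lambda$ times an independent standard exponential variable.

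If $g(X)\ne F(X)-\log\xi$, then $j^*>m$. In that case $T_m\le m/2$ or $T_{j^*}>m/2$. The first event has probability at most $4/m$ by Chebyshev's inequality, and the second has probability $\Ex[e^{-m/(2\Lambda)}]$.
\end{proof}

\subsection{The number of convex strata for quadratic models}

After an orthogonal change of coordinates, which preserves $\mu$ and convexity, a quadratic model takes the form
\begin{equation}\label{eq:quadratic}
\Q(x)=q+\sum_ia_ix_i+\sum_i\lambda_i(x_i^2-1),\qquad|\lambda_1|\ge|\lambda_2|\ge\cdots .
\end{equation}
For $d=\infty$ we take \eqref{eq:quadratic} as the definition. We assume that the variance $v=\sum_i(a_i^2+2\lambda_i^2)$ is positive and finite. The fourth cumulant of $a_iX_i+\lambda_i(X_i^2-1)$ is $48\lambda_i^2(\lambda_i^2+a_i^2)\le12(a_i^2+2\lambda_i^2)^2$, so
\begin{equation}\label{eq:fourth}
\Ex(\Q(X)-q)^4\le15v^2 .
\end{equation}
By Proposition~\ref{pro:level}, $\lceil16\sqrt v/\sigma\rceil$ level-set strata thus suffice to reach $V^{(2)}\le\sigma^2$.

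For $\sigma>0$, let $k(\sigma)$ be the least $k\ge0$ with $\sum_{i>k}\lambda_i^2\le\sigma^2$, and define
\begin{equation}
\Delta_\pm(\sigma)=\prod_{i\le k(\sigma),\ \pm\lambda_i>0}\Big(1+\frac{|\lambda_i|}\sigma\Big)^{1/2},\qquad\Delta(\sigma)=\Delta_+(\sigma)\,\Delta_-(\sigma).
\end{equation}

\begin{theorem}\label{thm:quadratic}
Let $\Q$ be given by \eqref{eq:quadratic}, with $1\le d\le\infty$, and let $\sigma>0$.
\begin{enumerate}
\item If $S$ convex strata resolve $\Q$ at level $\sigma$, and in particular if $V^{(1)}\le\sigma^2$, then for every $\eta\in(0,1]$
\[
(2S)^{1+\eta}\ge\max\big\{\Delta_+(112\sigma/\eta),\ \Delta_-(112\sigma/\eta)\big\}.
\]
\item There is a stratification into at most $\big(3\lceil v/\sigma^2\rceil\big)^9\Delta(\sigma)$ convex polyhedra with $V^{(2)}\le100\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $M=4/\eta$, $\rho=28M\sigma=112\sigma/\eta$ and $k=k(\rho)$. Replacing $\Q$ by $-\Q$ exchanges $\Delta_+$ and $\Delta_-$, so it suffices to treat $\Delta_+$. Let $I=\{i\le k:\lambda_i>0\}$ and $n=|I|$. We may assume $n\ge1$.

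We first show that $|\lambda_k|$ is not too small. For a finite index $j\ge k$, let $f_j=\sum_{i=k}^j\lambda_i(x_i^2-1)$. H\"older's inequality and \eqref{eq:fourth} give
\[
\|f_j\|_{L^1}\ge\frac{\|f_j\|_{L^2}^3}{\|f_j\|_{L^4}^2}\ge\frac{\|f_j\|_{L^2}}{\sqrt{15}}\ge\frac13\Big(\sum_{i=k}^j\lambda_i^2\Big)^{1/2}.
\]
Fix the coordinates outside $\{k,\dots,j\}$. On the resulting section, the model has nonlinear part $f_j$ and its gradient is $2|\lambda_k|$-Lipschitz. Apply Theorem~\ref{thm:smooth} on each section, average over the fixed coordinates, and let $j\uparrow d$. Since $\sum_{i\ge k}\lambda_i^2>\rho^2$ by the minimality of $k$, we obtain $\sigma\ge\rho/6-2|\lambda_k|\log(2S)$. As $\sigma\le\rho/12$, it follows that
\[
t_i:=\frac{\lambda_i}\rho\ge t_0:=\frac1{24\log(2S)}\qquad\text{for all }i\in I .
\]

The inequality $\log y\ge1-1/y$ now gives, for $i\in I$,
\[
\log\frac{1+Mt_i}{1+t_i}\ge\frac{(M-1)t_i}{1+Mt_i}\ge\omega:=\frac{(M-1)t_0}{1+Mt_0}.
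\]
Since $\lambda_i/(28\sigma)=Mt_i$, Proposition~\ref{pro:convex} yields
\[
2\log S\ge2\log\Delta_+(\rho)+n\omega-\sqrt n\ge2\log\Delta_+(\rho)-\frac1{4\omega}.
\]
Finally, $M-1\ge3/\eta$ and $M\ge4$, so
\[
\frac1{4\omega}=\frac{24\log(2S)+M}{4(M-1)}\le2\eta\log(2S)+\frac13 .
\]
This proves (i), because $1/3<2\log2$.

(ii) We may assume $q=0$. Let $k=k(\sigma)$ and $J=\lceil v/\sigma^2\rceil$. Put $I_\pm=\{i\le k:\pm\lambda_i>0\}$ and $u_i=|\lambda_i|/(2\sigma)$. The functions
\[
F_\pm(x)=\frac12\sum_{i\in I_\pm}u_ix_i^2=\log\int\exp\Big(\sum_{i\in I_\pm}\sqrt{u_i}\,x_iy_i\Big)\gamma_{|I_\pm|}(\mathrm dy)
\]
have the form \eqref{eq:laplace}. For an empty block, read $F_\pm=0$ and $\Lambda_\pm=1$. Here $Y_i=\sqrt{u_i}X_i+W_i$ with independent standard Gaussians $W_i$, and
\[
\log\Lambda_\pm=\frac12\sum_{i\in I_\pm}\Big[\log(1+u_i)+\frac{(\sqrt{u_i}X_i+W_i)^2}{1+u_i}-W_i^2\Big].
\]
The quadratic form in $(X_i,W_i)$ inside the bracket has trace $0$ and determinant $-z_i$, where $z_i=u_i/(1+u_i)$. Its eigenvalues are therefore $\pm\sqrt{z_i}$. Using $(1-z/4)^{-2}\le1+z$ on $[0,1]$, we get
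\[
\Ex\sqrt{\Lambda_\pm}=\prod_{i\in I_\pm}(1+u_i)^{1/4}\Big(1-\frac{z_i}4\Big)^{-1/2}\le\prod_{i\in I_\pm}(1+2u_i)^{1/4}=\sqrt{\Delta_\pm(\sigma)} .
\]

Apply Lemma~\ref{lem:poisson} to $F_+$ and $F_-$, with independent Poisson processes and $m_\pm=\lceil36J^4\Delta_\pm(\sigma)\rceil$. This gives $g_\pm$ and $\xi_\pm$, where $\xi_+$, $\xi_-$ and $X$ are independent. Since $e^{-y}\le y^{-1/2}$, each of the two exceptional events has probability at most
\[
\frac4{m_\pm}+\sqrt{\frac{2\Delta_\pm(\sigma)}{m_\pm}}\le6\sqrt{\frac{\Delta_\pm(\sigma)}{m_\pm}}\le\frac1{J^2}.
\]
Choose a finitely supported $a'$ with $|a-a'|\le\sigma$, and set
\[
h(x)=4\sigma\big(g_+(x)-g_-(x)\big)+\sum_ia'_ix_i-\sum_{i\le k}\lambda_i .
\]
Outside the exceptional events, $\Q(X)-h(X)$ equals
\[
4\sigma(\log\xi_+-\log\xi_-)+\sum_{i>k}\lambda_i(X_i^2-1)+\sum_i(a_i-a_i')X_i .
\]
Because $\Var[\log\xi_\pm]=\pi^2/6$, this variable has second moment at most $(16\pi^2/3+3)\sigma^2\le56\sigma^2$.

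Let $P$ be the projection of $\R$ onto $[-J\sigma,J\sigma]$. Averaging over both $X$ and the Poisson processes,
\[
\Ex\big(P\Q(X)-Ph(X)\big)^2\le56\sigma^2+(2J\sigma)^2\frac2{J^2}=64\sigma^2 .
\]
Fix a realization of $g_\pm$ with $\|P\Q-Ph\|_{L^2(\mu)}\le8\sigma$. From $|y-Py|\le y^2/(4J\sigma)$ and \eqref{eq:fourth} we also have $\|\Q-P\Q\|_{L^2(\mu)}\le v/(J\sigma)\le\sigma$. Let $\widehat h$ be $Ph$ rounded to the nearest multiple of $\sigma$. Then $\|\Q-\widehat h\|_{L^2(\mu)}\le10\sigma$.

Stratify by three labels: the first maximizing index in $g_+$, the first maximizing index in $g_-$, and the value of $\widehat h$. The two indices define a finite intersection of open or closed half-spaces, on which $h$ is affine. The third label confines $h$ to an interval. The strata are therefore convex polyhedra, and $V^{(2)}\le100\sigma^2$. Their number is at most
\[
m_+m_-(2J+1)\le3\cdot37^2J^9\Delta(\sigma)\le(3J)^9\Delta(\sigma).\qedhere
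\]
\end{proof}

Let $S^*(\sigma)$ be the least number of convex strata with $V^{(i)}\le\sigma^2$, for either $i=1$ or $i=2$. Taking $\eta=1$ and using $\max(\Delta_+,\Delta_-)\ge\sqrt\Delta$, we obtain
\begin{equation}\label{eq:summary}
\frac14\log\Delta(112\sigma)-\log2\ \le\ \log S^*(\sigma)\ \le\ \log\Delta(\sigma/10)+9\log\big(3\lceil100v/\sigma^2\rceil\big).
\end{equation}

\begin{remark}
If all the $\lambda_i$ have the same sign, the first term in \eqref{eq:summary} can be replaced by $(1+\eta)^{-1}\log\Delta(112\sigma/\eta)$. In this sense the exponent $1/2$ in the definition of $\Delta$ is exact for semidefinite models. The additive term on the right of \eqref{eq:summary} has the order of the logarithm of the number of level-set strata used above. The numerical constants have not been optimized.
\end{remark}

\section{Application to multifidelity estimators}\label{sec:MF}

The stratified multifidelity estimator $\widehat q_{\mathrm{sMFMC}}$ of \cite[Section~3]{GSZ25} uses a low-fidelity model $\Q^\LF$. In stratum $s$ it draws $N_s^\LF\ge N_s^\HF\ge1$ samples. It adds the average of $\Q-\alpha_s\Q^\LF$ over the first $N_s^\HF$ samples to the average of $\alpha_s\Q^\LF$ over all of them. The results are combined with weights $p_s$. One might hope that local linearizations, used as low-fidelity models, would make up for the convexity of the strata. The next result shows that they do not, even when they cost nothing.

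\begin{proposition}\label{pro:MF}
Let the strata be convex, let $\Q^\LF$ be affine on each stratum, and let $\sum_sN_s^\HF\le N$. If $\Var[\widehat q_{\mathrm{sMFMC}}]\le\sigma^2/N$ for some deterministic coefficients and sample sizes, then the strata resolve $\Q$ at level $\sigma$. Hence Proposition~\ref{pro:convex}, Theorem~\ref{thm:smooth} and Theorem~\ref{thm:quadratic}(i) apply to the models they cover.
\end{proposition}
\begin{proof}
The estimator in stratum $s$ has variance
\[
\frac{\sigma_s^2}{N_s^\LF}+\Big(\frac1{N_s^\HF}-\frac1{N_s^\LF}\Big)\Var\big[\Q-\alpha_s\Q^\LF\mid Z=s\big]\ge\frac{r_s^2}{N_s^\HF},
\]
where $r_s^2$ is the smaller of the two conditional variances. In either case, $r_s^2=\Ex[(\Q-\ell_s)^2\mid Z=s]$ for some affine $\ell_s$. By the Cauchy--Schwarz inequality,
\[
\Ex|\Q-\ell_Z|\le\sum_sp_sr_s\le\Big(N\sum_s\frac{p_s^2r_s^2}{N_s^\HF}\Big)^{1/2}\le\sigma .\qedhere
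\]
\end{proof}

If $\Q^\LF$ is instead affine on $S'$ convex pieces of its own, the same proof applies to the common refinement, with $SS'$ in place of $S$.

\section{Test cases}\label{sec:cases}

Let $V_{\mathrm{cvx}}(S)$ be the infimum of $V^{(i)}$ over convex stratifications with at most $S$ strata. All statements below hold for both $i=1$ and $i=2$. The symbol $\asymp$ denotes equality up to constant factors.

\subsection{Higher-dimensional models}

\begin{example}[Equally important inputs]\label{ex:flat}
Let $\Q(x)=\sum_{i=1}^d\pm x_i^2$ with arbitrary signs, so that $v=2d$. We wish to reduce the Monte Carlo variance by the factor $t^2$, where $224\le t\le\sqrt d$. For $\sigma=\sqrt v/t$ we have $k(112\sigma)\ge d/2$ and $\sigma\ge1$. Hence \eqref{eq:summary} gives
\[
\log S^*(\sigma)\asymp t\sqrt d
\]
with absolute constants. The same reduction is achieved by $\lceil16t\rceil$ level-set strata.

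The obstruction is not specific to squares. Let $\Q(x)=\sum_{i=1}^d\phi(x_i)$, where $\phi$ is not affine and $\phi'$ is Lipschitz. Comparing second and fourth moments gives $\|\Q-\Pi\Q\|_{L^1}\asymp\sqrt d$. By Theorem~\ref{thm:smooth}, there is a constant $c>0$, depending only on $\phi$, such that $V_{\mathrm{cvx}}(S)\ge c\Var[\Q(X)]$ whenever $\log(2S)\le c\sqrt d$.
\end{example}

When the inputs are Karhunen--Lo\`eve coefficients, their importance decays with the index.

\begin{corollary}\label{cor:power}
Let $\Q$ be given by \eqref{eq:quadratic} with $d=\infty$ and $|\lambda_i|\asymp i^{-\alpha}$, where $\alpha>1/2$. As $S\to\infty$, with constants depending on $\Q$,
\[
V_{\mathrm{cvx}}(S)\asymp
\begin{cases}
(\log S)^{-2\alpha},&\alpha>1,\\
(\log\log S/\log S)^2,&\alpha=1,\\
(\log S)^{-(4\alpha-2)},&1/2<\alpha<1 .
\end{cases}
\]
\end{corollary}
\begin{proof}
As $\sigma\to0$ we have $k(\sigma)\asymp\sigma^{-2/(2\alpha-1)}$, which is of larger order than $i_0=\sigma^{-1/\alpha}$. The indices $i\le i_0$ contribute order $i_0$ to $\log\Delta(\sigma)$. The remaining indices contribute order $\sigma^{-1}\sum_{i_0<i\le k(\sigma)}i^{-\alpha}$. In the three cases, $\log\Delta(\sigma)$ therefore has order
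\[
\sigma^{-1/\alpha},\qquad\sigma^{-1}\log(1/\sigma),\qquad\sigma^{-1/(2\alpha-1)} .
\]
These orders are unchanged by a constant rescaling of $\sigma$, and they dominate $\log(1/\sigma)$. By \eqref{eq:summary} they are also the orders of $\log S^*(\sigma)$. Inverting gives the claim.
\end{proof}

\begin{example}[Brownian functionals]\label{ex:brownian}
For Brownian motion $B$, the model $\int_0^1B_t^2\,\mathrm dt$ has $\lambda_i=\pi^{-2}(i-1/2)^{-2}$. Hence $V_{\mathrm{cvx}}(S)\asymp(\log S)^{-4}$. L\'evy's area $\frac12\int_0^1(B^1\,\mathrm dB^2-B^2\,\mathrm dB^1)$ has the eigenvalues $\pm1/(2\pi(2j-1))$, $j\ge1$, each with multiplicity two. Hence $V_{\mathrm{cvx}}(S)\asymp(\log\log S/\log S)^2$.
\end{example}

\begin{remark}
A Cartesian grid with $S$ cells in the coordinates of \eqref{eq:quadratic} subdivides at most $\log_2S$ of them. It thus has $V^{(1)}\ge2\sum_{i>\log_2S}\lambda_i^2\asymp(\log S)^{1-2\alpha}$. Such grids miss the optimal order for convex strata in all three cases of Corollary~\ref{cor:power}.
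\end{remark}

\subsection{Darcy flow}

We now consider the one-dimensional analogue of the last experiment in \cite{GSZ25}. Let $G$ be a centered Gaussian process on $[0,1]$ with continuous paths. We write $G=G_X$, where
\[
G_x(t)=\sum_{j\ge1}\sqrt{\theta_j}\,x_j\psi_j(t),\qquad\theta_1\ge\theta_2\ge\cdots>0,
\]
is its Karhunen--Lo\`eve expansion. We work on the linear subspace where this series converges uniformly. That subspace has full measure and contains $\ell^2$.

With permeability $e^{-G}$, no source term and a unit pressure drop, the velocity is constant and equals $1/H$, where
\[
H(x)=\int_0^1e^{G_x(t)}\,\mathrm dt .
\]
The sign of $G$ is immaterial by symmetry. The quantity of interest in \cite{GSZ25} is the integrated squared velocity, which here is $H^{-2}$. We treat every power $\Q=H^\kappa$ with $\kappa\ne0$. Since $|\log H|\le\|G\|_\infty$, all these powers have finite moments by Fernique's theorem. Level-set strata therefore achieve $V^{(2)}=\mathcal O(S^{-2})$.

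\begin{theorem}\label{thm:darcy}
Let $\Q=H^\kappa$ with $\kappa\ne0$. The following hold with constants $c,C>0$ independent of $S$.
\begin{enumerate}
\item For all $S\ge1$ we have $V_{\mathrm{cvx}}(S)\ge c\,\theta_n^2$, where $n=\lceil64+10\log S\rceil$.
\item Suppose that $\Pr(\|G\|_\infty\le\varepsilon)\ge\exp(-C_0\varepsilon^{-2/(\alpha-1)})$ for some $\alpha>1$ and $C_0\ge1$ and for all $\varepsilon\in(0,1]$. Then $V_{\mathrm{cvx}}(S)\le C(\log S)^{-2\alpha}$ for all $S\ge2$.
\end{enumerate}
In particular, $V_{\mathrm{cvx}}(S)\asymp(\log S)^{-4}$ if $G$ is a Brownian motion or a stationary Ornstein--Uhlenbeck process.
\end{theorem}

\begin{proof}
(i) Take at most $S$ convex strata with $V^{(1)}=\sigma^2$, and use the conditioning of Lemma~\ref{lem:count} with $I=\{1,\dots,n\}$. The function $H$ is convex in $x_I$. Let $U(t)=G(t)-\Ex_*G(t)$. This is a centered linear functional of a log-concave random vector. By Borell's lemma \cite{Bor74}, $\Ex_*U(t)^2$ is at most an absolute constant times $(\Ex_*|U(t)|)^2$. Since $e^y-1-y\ge\max(y,0)^2/2$, there is an absolute $c_1>0$ with
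\[
\Ex_*e^{U(t)}-1\ge\tfrac18\big(\Ex_*|U(t)|\big)^2\ge c_1\Ex_*U(t)^2 .
\]
Multiply by $e^{\Ex_*G(t)}$ and integrate in $t$. Orthonormality of the $\psi_j$ gives
\begin{equation}\label{eq:gap}
\Ex_*H-H(b)\ge c_1e^{-\Ex_*\|G\|_\infty}\sum_{j\le n}\theta_j\Sigma_{jj},
\end{equation}
where $H(b)$ is evaluated with the coordinates outside $I$ held fixed.

Let $H'$ be a conditionally independent copy of $H$. The mean value theorem gives
\[
|H-H'|\le|\kappa|^{-1}\big(H^{1-\kappa}+(H')^{1-\kappa}\big)\,\big|H^\kappa-(H')^\kappa\big|.
\]
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:transfer}
\Ex_*|H-\Ex_*H|\le3|\kappa|^{-1}\big(\Ex_*H^{2-2\kappa}\big)^{1/2}\big(\Var_*\Q\big)^{1/2}.
\end{equation}
Apply Lemma~\ref{lem:dispersion} to $F=H-\Ex_*H$. By \eqref{eq:gap} and \eqref{eq:transfer}, condition \eqref{eq:zeta} holds with $\lambda_j=\theta_j$ and
\[
\zeta=\frac{84}{c_1|\kappa|}\,e^{\Ex_*\|G\|_\infty}\big(\Ex_*H^{2-2\kappa}\big)^{1/2}\big(\Var_*\Q\big)^{1/2}.
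\]
The variables $\Ex_*\|G\|_\infty$ and $\Ex_*H^{2-2\kappa}$ have finite means that do not depend on the strata or on $n$. The variable $(\Var_*\Q)^{1/2}$ has mean at most $\sum_sp_s\sigma_s=\sigma$. By Markov's inequality, with probability at least $1/2$ all three are at most six times their means. On that event $\zeta\le C_1\sigma$, where $C_1$ depends only on $G$ and $\kappa$.

If $\theta_n\ge C_1\sigma$, then Lemma~\ref{lem:count} and $n\ge64$ would give
\[
2\log S\ge\frac n2\log2-\sqrt n>\frac n5>2\log S,
\]
which is impossible. Hence $\sigma>\theta_n/C_1$.

(ii) Let $\beta>4|\kappa|$ be an integer. The function $F=\beta\log H$ has the form \eqref{eq:laplace}, with $\nu$ uniform on $[0,1]^\beta$ and $\ell_y(x)=\sum_{i\le\beta}G_x(y_i)$. Under $\pi_x$, the coordinates of $Y$ are independent with density $f_x=e^{G_x}/H(x)$. We bound $\Lambda$ by the prior mass argument of Bayesian density estimation \cite{GGV00,VZ08}.

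Put $u=\beta^{1/\alpha}$ and $\varepsilon=(u/\beta)^{1/2}$, so that $\varepsilon^{-2/(\alpha-1)}=u=\beta\varepsilon^2$. The symmetric set $A=\{x:\|G_x\|_\infty\le\varepsilon\}$ has $\mu(A)\ge e^{-C_0u}$. Let $\Phi$ be the standard normal distribution function and $\mathcal B$ the unit ball of $\ell^2$. We use the Gaussian isoperimetric and shift inequalities \cite{Bor75,LS01}:
\[
\mu(A+r\mathcal B)\ge\Phi\big(\Phi^{-1}(\mu(A))+r\big),\qquad\mu(A+z)\ge e^{-|z|^2/2}\mu(A)\quad(z\in\ell^2).
\]
Take $r=2\sqrt{2C_0u}$. By the first inequality, $X\in A+r\mathcal B$ with probability at least $1-e^{-C_0u}$. For $x$ in this set, the neighborhood
\[
\mathcal N_x=\{x':\|G_{x'}-G_x\|_\infty\le2\varepsilon\}
\]
contains $A+z$ for some $|z|\le r$. By the second inequality, $\mu(\mathcal N_x)\ge e^{-5C_0u}$.

Condition on $X=x$ for such an $x$, and let $X'\sim\mu$ be independent. Restricting the integral that defines $\bar\pi$ to $\mathcal N_x$ and using Jensen's inequality gives
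\[
\log\Lambda\le5C_0u+\sum_{i=1}^\beta w(Y_i),\qquad w(t)=\Ex\Big[\log\frac{f_x(t)}{f_{X'}(t)}\;\Big|\;X'\in\mathcal N_x\Big].
\]
The function $w$ takes values in an interval of length $4\varepsilon$. For $x'\in\mathcal N_x$, Hoeffding's lemma gives
\[
\int f_x\log\frac{f_x}{f_{x'}}=\log\int e^{G_{x'}-G_x}f_x-\int(G_{x'}-G_x)f_x\le2\varepsilon^2 .
\]
Thus $\sum_iw(Y_i)$ has mean at most $2u$. By Hoeffding's inequality, it exceeds $3u$ with probability at most $e^{-u/8}$. Altogether,
\[
\Pr\big(\log\Lambda>(5C_0+3)u\big)\le2e^{-u/8}.
\]
Apply Lemma~\ref{lem:poisson} with $m=\lceil e^{(5C_0+4)u}\rceil$. Outside an event of probability at most $8e^{-u/8}$, we then have
\[
e^{\kappa g(X)/\beta}=\Q(X)\,\xi^{-\kappa/\beta}.
\]

Let $\widehat h$ be $\min(e^{\kappa g/\beta},\beta)$ rounded to the nearest multiple of $1/\beta$. We have $|\Q-\min(\Q,\beta)|\le\Q^2/\beta$, and
\[
\Ex(1-\xi^{-\kappa/\beta})^2=\Gamma(1)-2\Gamma(1-\kappa/\beta)+\Gamma(1-2\kappa/\beta)=\mathcal O(\beta^{-2}).
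\]
Since $\xi$ is independent of $X$, it follows that
\[
\Ex\big(\Q(X)-\widehat h(X)\big)^2=\mathcal O\big(\beta^{-2}+\beta^2e^{-u/8}\big)=\mathcal O(\beta^{-2}).
\]
Fix a realization of $g$ that satisfies this bound. Stratify by the first maximizing index in $g$ and by the value of $\widehat h$. Since $\widehat h$ is a monotone function of $g$, the strata are convex. There are at most $m(\beta^2+1)\le\exp(C_2\beta^{1/\alpha})$ of them, with $C_2$ independent of $\beta$. Taking $\beta=\lfloor(\log S/C_2)^\alpha\rfloor$ proves (ii) for large $S$. The remaining values of $S$ are covered by enlarging $C$.

For Brownian motion and the Ornstein--Uhlenbeck process, it is classical that $\theta_j\asymp j^{-2}$ and that $-\log\Pr(\|G\|_\infty\le\varepsilon)\asymp\varepsilon^{-2}$ for $\varepsilon\le1$; see \cite{LS01} for small ball estimates. The last claim is therefore the case $\alpha=2$.
\end{proof}

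\begin{remark}
Every stratum needs a sample, so $S\le N$. Conversely, up to $N/2$ strata can be sampled with $N_s=\lceil p_sN/2\rceil$, which gives variance at most $2V^{(2)}/N$. Consider the two Darcy models at the end of Theorem~\ref{thm:darcy}, or the first model of Example~\ref{ex:brownian}. With a budget of $N$ evaluations, the best estimator with convex strata has variance of exact order $N^{-1}(\log N)^{-4}$, whereas level-set strata achieve $\mathcal O(N^{-3})$. Neither figure includes the cost of finding the strata or of sampling from them.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian inputs, the advantage of an exact nonlinear encoder over conventional strata can be far larger than the finite ratios observed in \cite{GSZ25}. For quadratic models with power-law spectrum, and for the Brownian and Ornstein--Uhlenbeck Darcy models, it is the difference between polynomial and polylogarithmic decay in the number of strata. No choice of convex strata or allocation narrows this gap, and our constructions show that the lower bounds for these models have the correct order.

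Several questions remain. For indefinite quadratic models, our lower bound involves the larger of $\Delta_+$ and $\Delta_-$, while our upper bound involves their product. For general models with Lipschitz gradient we have only a lower bound. Our lower bounds rely on Gaussian inputs, and so cover other distributions only for strata that are convex in Gaussian coordinates. The two-dimensional Darcy problem of \cite{GSZ25} is not covered. Finally, we have compared what the two kinds of strata can represent, and have not studied the number of model evaluations needed to learn them.

\end{document}
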